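\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{bm,amsmath,mathtools,amssymb,amsthm,natbib,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\bm{1}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Aop}{\bm{A}^{\mathsf{open}}}
\newcommand{\Acl}{\bm{A}^{\mathsf{closed}}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\title{Optimality of Extragradient and Interior-Point Methods:\\
Tight Deterministic Lower Bounds with a Linear-System Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear programs of the form $\min_{\bm x\in\Delta_n}\langle\bm c,\bm x\rangle+\|\bm A\bm x-\bm b\|_1$, which include optimal transport, can be solved to additive accuracy $\varepsilon$ by $\widetilde O(1/\varepsilon)$ extragradient steps or by $O(\sqrt n\log(n/\varepsilon))$ Newton steps. This paper proves that no deterministic black-box method does substantially better. We allow an algorithm to multiply by $\bm A$ and $\bm A^\top$, to solve exactly any Newton-type linear system built from $\bm A$, and to perform unlimited other computation. Every such algorithm needs $\Omega(\min\{1/\varepsilon,\sqrt n\})$ products and solves, and it needs $\Omega(\sqrt n\log(1/\varepsilon))$ of them when $e^{-\sqrt n/\log n}\le\varepsilon\le n^{-4}$. In this model, Renegar's iteration bound for interior-point methods is therefore optimal up to a constant factor, and Newton steps cannot improve the extragradient rate in high dimension. Together, the two bounds determine the complexity at all accuracy levels up to a factor $O(\log n)$.
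\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Many computations with probability distributions are linear programs over a simplex. Examples include optimal transport, its multimarginal version, Wasserstein barycenters, and the fitting of mixtures. After the equality constraints are replaced by an $\ell_1$ penalty, such problems take the form
\begin{equation}
\label{eq:problem}
\OPT\coloneqq\min_{\bm x\in\Delta_n}\ \langle\bm c,\bm x\rangle+\|\bm A\bm x-\bm b\|_1 ,
\end{equation}
also known as a box-simplex game. Throughout, the columns of $\bm A\in\real_+^{n\times n}$ and the vector $\bm b$ are probability vectors, and $\bm c\in[-1,1]^n$. An \emph{$\varepsilon$-solution} is a point of $\Delta_n$ whose objective value is at most $\OPT+\varepsilon$. For optimal transport, $\bm x$ is the transportation plan and $2\bm A\bm x$ lists its two marginals, padded with zeros.

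Two families of iterative methods are available for \eqref{eq:problem}. Extragradient methods use matrix-vector products and take $\widetilde O(1/\varepsilon)$ iterations \citep{sherman2017,jambulapati2019}. Interior-point methods solve a linear system in each iteration and take $O(\sqrt n\log(n/\varepsilon))$ iterations \citep{renegar1988}. \citet{li2023} gave a practical extragradient method with the former rate for optimal transport. They closed by asking for practical methods whose cost is polylogarithmic in $1/\varepsilon$, and for an extension to general programs such as \eqref{eq:problem}.

Both requests lead to a basic question: \emph{can any method built from products and linear solves beat the better of these two rates?} The question is open at both ends. At high accuracy, the factor $\sqrt n$ has not been improved for general square matrices since 1988. The known lower bounds concern particular methods or particular paths, so they leave room for a better barrier, reweighting rule or acceleration scheme. At low accuracy, the known lower bounds concern first-order methods. They say nothing about Newton steps, which solve the classical hard quadratic instances at once.

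\begin{table}[t]
\centering\small
\begin{tabular}{ccc}
\toprule
reference & number of steps & applies to\\
\midrule
\cite{jambulapati2023} & $O(\varepsilon^{-1}\log n)$ & an extragradient method\\
\cite{renegar1988} & $O(\sqrt n\log(n/\varepsilon))$ & a path-following method\\
\midrule
\cite{todd1996} & $\Omega(n^{1/3})$ & a class of long-step primal-dual methods\\
\cite{deza2008} & $\widetilde\Omega(\sqrt n)$ & methods that stay near the central path\\
\cite{ouyang2021} & $\Omega(1/\varepsilon)$ & products only, Euclidean geometry\\
\cite{kornowski2025} & $\Omega(\varepsilon^{-2/3})$ & products only, ball-simplex games\\
\midrule
\textbf{Theorem~\ref{thm:low}} & $\Omega(\min\{1/\varepsilon,\sqrt n\})$ & all deterministic methods\\
\textbf{Theorem~\ref{thm:high}} & $\Omega(\sqrt n\log(1/\varepsilon))$ & using products and linear solves\\
\bottomrule
\end{tabular}
\caption{Comparison with prior work. The earlier lower bounds are stated for their own problem classes. The last row holds for $e^{-\sqrt n/\log n}\le\varepsilon\le n^{-4}$.\label{tab:literature}}
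\end{table}

\paragraph{Main contributions.}
This paper answers the question for deterministic algorithms. We charge only for products with $\bm A$ and for solves of Newton-type systems involving $\bm A$. The ``Hessian'' in a solve may be any positive definite matrix chosen by the algorithm.
\begin{itemize}
\item[1)] Every such algorithm needs $\Omega(\min\{1/\varepsilon,\sqrt n\})$ steps (Theorem~\ref{thm:low}). Thus, as soon as $n\ge1/\varepsilon^2$, exact linear solves save at most a logarithmic factor over extragradient steps.
\item[2)] At high accuracy, every such algorithm needs $\Omega(\sqrt n\log(1/\varepsilon))$ steps, until this number reaches $n/\log n$ (Theorem~\ref{thm:high}). This matches the interior-point bound up to a constant factor.
\end{itemize}
Consequently, the optimal number of steps equals
\begin{equation}
\label{eq:answer}
\min\big\{1/\varepsilon,\ \sqrt n\log(1/\varepsilon),\ n\big\}
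\end{equation}
up to a factor $O(\log n)$. The three terms correspond to the extragradient method, the interior-point method, and reading the matrix column by column. Table~\ref{tab:literature} compares these results with earlier ones. To our knowledge, no polynomial lower bound was known for general algorithms with access to linear solves.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$, let $\Delta_n$ be the probability simplex, and let $\bm e_j$ be the $j$-th standard basis vector. For a vector $\bm w$ and an index set $S$, write $w(S)=\sum_{i\in S}w_i$. Inequalities between vectors are entrywise, and $\odot$ is the entrywise product. For $I\subseteq[n]$, a vector in $\real^I$ is extended by zeros when needed. The notation $\widetilde O$ and $\widetilde\Omega$ hides logarithmic factors.

\section{Model and main results}
\label{sec:results}

This section defines the oracle, describes how the hard instances are built, and states the lower bounds.

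\subsection{A linear-system oracle}

Problem~\eqref{eq:problem} is the minimax problem with payoff $\langle\bm c,\bm x\rangle+\langle\bm y,\bm A\bm x-\bm b\rangle$, where $\bm y\in[-1,1]^n$. Its optimality conditions involve the skew-symmetric matrix
\[
\bm M(\bm A)\coloneqq\begin{bmatrix}\bm 0&\bm A^\top\\-\bm A&\bm 0\end{bmatrix}.
\]
An algorithm is given $\bm b$, $\bm c$ and $\varepsilon$. It learns about $\bm A$ through queries of two kinds.
\begin{itemize}
\item \emph{Product.} The algorithm submits $\bm z\in\real^{2n}$ and receives $\bm M(\bm A)\bm z$.
\item \emph{Solve.} The algorithm submits $\bm r\in\real^{2n}$ and a matrix $\bm K\in\real^{2n\times2n}$ with $\bm K+\bm K^\top\succ\bm 0$. It receives $\bm z=(\bm K+\bm M(\bm A))^{-1}\bm r$.
\end{itemize}
The inverse exists because $\bm M(\bm A)$ is skew-symmetric. Answers are exact, and each query may be an arbitrary function of the earlier answers. Let $\Q(n,\varepsilon)$ be the least number of queries with which a deterministic algorithm can find an $\varepsilon$-solution of every instance of \eqref{eq:problem}.

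A block-diagonal $\bm K$ lets one apply $(\bm H_1+\bm A^\top\bm H_2\bm A)^{-1}$ or $(\bm H_1+\bm A\bm H_2\bm A^\top)^{-1}$ to a vector, for any positive definite $\bm H_1$ and $\bm H_2$. The constraint $\one^\top\bm x=1$ costs $O(1)$ further queries. Hence a Newton step of a primal, dual or primal-dual interior-point method for \eqref{eq:problem} costs $O(1)$ queries, whatever its weights, neighborhood and step size. The same is true of a higher-order correction, a reweighted least-squares step, a Douglas--Rachford step, and an extragradient step. In particular, the methods of \citet{jambulapati2023} and \citet{renegar1988} (see also \citealp{nesterov1994}), together with the trivial algorithm, give
\begin{equation}
\label{eq:upper}
\Q(n,\varepsilon)=O\big(\min\{\varepsilon^{-1}\log n,\ \sqrt n\log(n/\varepsilon),\ n\}\big).
\end{equation}
The first of these methods also multiplies by the entrywise absolute value of $\bm A$, which here is $\bm A$ itself.

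For a query of either kind, we call $\bm z=(\bm x,\bm y)$ its \emph{trace}. The following observation is immediate:
\begin{equation}
\label{eq:invisible}
\text{if }\bm h\perp\bm x\text{ and }\bm a\perp\bm y,\text{ then }\bm A\text{ and }\bm A+\bm a\bm h^\top\text{ give the same answer.}
\end{equation}

\subsection{Construction of hard instances}

We build the matrix while the algorithm runs, adding one rank-one term per query. Consecutive terms are linked and form a chain. The difficulty is that a linear solve ordinarily passes information along an entire chain. The next lemma provides a link that stops the current query.

\begin{lemma}
\label{lem:gate}
Fix a query, a matrix $\bm A'\in\real^{n\times n}$ and a vector $\bm a\in\real^n$. There are $\bm f_1,\bm f_2\in\real^n$ with the following property. Let $\bm\delta,\bm\delta'$ be any nonzero vectors orthogonal to $\bm f_1$ and $\bm f_2$. After possibly exchanging $\bm\delta$ and $\bm\delta'$, there is $\theta\in(0,1]$ such that the trace $(\bm x,\bm y)$ of the query on $\bm A'-\bm a(\bm\delta-\theta\bm\delta')^\top$ satisfies $\bm x\perp\bm\delta+\theta\bm\delta'$.
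\end{lemma}

\begin{proof}
For a product, take $\bm f_1=\bm f_2=\bm x$ and $\theta=1$. For a solve, let $\bm Z=(\bm K+\bm M(\bm A'))^{-1}$, whose symmetric part is positive definite. With $\bm p=\bm\delta-\theta\bm\delta'$, the trace satisfies
\[
(\bm x,\bm y)=\bm Z\bm r+\langle\bm a,\bm y\rangle\,\bm Z(\bm p,\bm 0)-\langle\bm p,\bm x\rangle\,\bm Z(\bm 0,\bm a).
\]
Let $\bm f_1$ and $\bm f_2$ be the first blocks of $\bm Z\bm r$ and $\bm Z(\bm 0,\bm a)$, and let $\bm Z_{11}$ be the upper left block of $\bm Z$. Then
\[
\langle\bm\delta+\theta\bm\delta',\bm x\rangle=\langle\bm a,\bm y\rangle\,\varphi(\theta),
\qquad
\varphi(\theta)\coloneqq(\bm\delta+\theta\bm\delta')^\top\bm Z_{11}(\bm\delta-\theta\bm\delta').
\]
Exchanging $\bm\delta$ and $\bm\delta'$ flips the sign of $\varphi(1)$, so we may assume $\varphi(1)\le0$. Since $\varphi(0)>0$, there is a root in $(0,1]$.
\end{proof}

\paragraph{The adversary.}
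The adversary fixes $\bm b$ and a base matrix $\bm A_0$, and sets $\bm c=\bm 0$. It maintains a matrix $\bm A$, initially $\bm A_0$, and two vectors $\bm s$ and $\bm o$, initially equal. The vector $\bm o$ is the open end of the chain, and $\bm s$ will certify that the optimal value is positive. The $t$-th query is answered by Algorithm~\ref{alg:round}, and its trace is denoted by $(\bm x_t,\bm y_t)$.

\begin{algorithm}[t]
\DontPrintSemicolon
Choose $\bm a_t$ orthogonal to $\bm y_1,\dots,\bm y_{t-1}$.\label{line:a}\;
Obtain $\bm f_1,\bm f_2$ from Lemma~\ref{lem:gate} for the $t$-th query, with $\bm A'=\bm A+\bm a_t\bm o^\top$ and $\bm a=\bm a_t$.\;
Choose nonzero $\bm\delta_t,\bm\delta'_t$ orthogonal to $\bm x_1,\dots,\bm x_{t-1},\bm f_1,\bm f_2$.\label{line:delta}\;
Order these two vectors and choose $\theta_t$ according to Lemma~\ref{lem:gate}.\;
Set $\bm h_t=\bm o-\bm\delta_t+\theta_t\bm\delta'_t$ and $\bm A\leftarrow\bm A+\bm a_t\bm h_t^\top$. Answer the query using $\bm A$.\;
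Set $\bm o\leftarrow\bm\delta_t+\theta_t\bm\delta'_t$ and $\bm s\leftarrow\bm s+2\theta_t\bm\delta'_t$. Define $\bm g_t=\bm s-\bm o$.\;
\caption{Round $t$ of the adversary.\label{alg:round}}
\end{algorithm}

By Lemma~\ref{lem:gate}, $\bm o$ is orthogonal to $\bm x_1,\dots,\bm x_t$ after round $t$. Direct substitution gives
\begin{equation}
\label{eq:g}
\bm g_t=(\bm s-\bm o)^{\mathsf{before}}+\bm h_t
=\tfrac12\big(\bm s^{\mathsf{before}}+\bm s^{\mathsf{after}}\big)-\bm\delta_t ,
\end{equation}
where the superscripts refer to round $t$. After $T$ rounds, choose $\bm a_{T+1}$ as in line~\ref{line:a}, put $\bm h_{T+1}=\bm o$, and define
\[
\Aop=\bm A_0+\sum_{t=1}^T\bm a_t\bm h_t^\top,\qquad
\Acl=\Aop+\bm a_{T+1}\bm h_{T+1}^\top .
\]

\begin{lemma}
\label{lem:reduction}
Suppose that, against every query strategy, the adversary can ensure that $\Aop$ and $\Acl$ are valid instances, with $\OPT=0$ for $\Aop$ and $\OPT\ge4\varepsilon$ for $\Acl$. Then $\Q(n,\varepsilon)\ge T$.
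\end{lemma}

\begin{proof}
Whenever $r<t\le T+1$, we have $\bm h_t\perp\bm x_r$ and $\bm a_t\perp\bm y_r$. By \eqref{eq:invisible}, both matrices are consistent with all $T$ answers. Suppose an algorithm finds an $\varepsilon$-solution $\widehat{\bm x}$ with fewer than $T$ queries, and append a query that computes $\bm A\widehat{\bm x}$. The objective value of $\widehat{\bm x}$ is then the same for both matrices. It must be at most $\varepsilon$ and at least $4\varepsilon$, which is impossible.
\end{proof}

\paragraph{Choice of the vectors.}
To see what to aim for, ignore the orthogonality constraints. Start with $\bm s=\bm o=\one$, and take spikes $\bm\delta_t=H\bm e_{j_t}$ and $\bm\delta'_t=H\bm e_{j'_t}$ of height $H$ on fresh coordinates. Then $\bm g_t$ has a single negative entry, and the equations $\langle\bm g_t,\bm x\rangle=0$ have a solution in $\Delta_n$ as long as $T\ll H$. On the other hand, $\bm h_1+\dots+\bm h_{T+1}=\bm s\ge\one$, so closing the chain destroys every such solution. After normalization, the two optimal values differ by about $1/H$.

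Making a spike orthogonal to $O(T)$ vectors changes its other coordinates by about $HT/n$. To keep $\bm s$ positive we need $HT\ll n$, which suggests that $T$ and $H$ can both be of order $\sqrt n$. The analysis must prevent these corrections from accumulating. To obtain the factor $\log(1/\varepsilon)$, it must also restart the process after every $\Theta(\sqrt n)$ rounds while losing only a constant factor in accuracy.

\subsection{Theoretical guarantees}

Our two lower bounds hold for some universal constant $C_0>0$.

\begin{theorem}
\label{thm:low}
For all $n\ge C_0$ and $0<\varepsilon\le1/C_0$,
\[
\Q(n,\varepsilon)\ge\frac1{C_0}\min\Big\{\frac1\varepsilon,\ \sqrt n\Big\}.
\]
\end{theorem}

\begin{theorem}
\label{thm:high}
For all $n\ge C_0$ and $0<\varepsilon\le n^{-4}$,
\[
\Q(n,\varepsilon)\ge\frac1{C_0}\min\Big\{\sqrt n\log\frac1\varepsilon,\ \frac n{\log n}\Big\}.
\]
\end{theorem}

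Comparing with \eqref{eq:upper} shows that \eqref{eq:answer} is correct up to a factor $O(\log n)$ for all $\varepsilon\le1/C_0$. It also shows that
\[
\Q(n,\varepsilon)=\Theta\big(\sqrt n\log(1/\varepsilon)\big)
\qquad\text{for}\quad e^{-\sqrt n/\log n}\le\varepsilon\le n^{-4}.
\]
The hard instances have $\bm c=\bm 0$. So the bounds already apply to deciding whether $\bm b$ is a mixture of $n$ given distributions or is $4\varepsilon$-far in $\ell_1$ from every such mixture.

\begin{remark}
\label{rem:scope}
These are oracle bounds, with two limits on their scope. First, the proofs use determinism. The hard matrix is a low-rank perturbation of a known matrix, chosen in response to the algorithm, and we make no claim about randomized methods such as that of \citet{lee2014}. Second, the theorems do not restrict algorithms tailored to one known matrix, such as the marginal map of optimal transport. They do cover a solver that reads and factorizes $\bm A$ explicitly, provided that its iterates depend on $\bm A$ only through products and solves.
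\end{remark}

\section{Related works}
\label{sec:related}

\paragraph{Lower bounds for interior-point methods.}
\citet{todd1996} showed that a class of long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the duality gap by a constant factor. \citet{deza2008} used redundant constraints to force the central path through $\widetilde\Omega(\sqrt n)$ sharp turns. \citet{allamigeon2018,allamigeon2022} proved that path following is not strongly polynomial, first for the logarithmic barrier and then for all self-concordant barriers. Each of these results restricts how the iterates move. Our theorems restrict only how the matrix is accessed.

\paragraph{Oracle complexity of matrix games.}
Building an instance in response to the queries goes back to \citet{nemirovski1983}. For bilinear problems with access to products, \citet{ouyang2021} proved lower bounds in Euclidean geometry, and \citet{kornowski2025} proved lower bounds for games over a simplex. Hiding new rank-one terms in directions orthogonal to past queries, as in \eqref{eq:invisible}, comes from this literature. The new ingredients here are the link of Lemma~\ref{lem:gate}, which resists a linear solve, and the control of positivity that yields the sharp dependence on $n$ and $\varepsilon$.

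\paragraph{Algorithms that use more structure.}
\citet{lee2014} replace $\sqrt n$ by the square root of the rank, using randomized estimates of leverage scores. For unit-capacity flows, \citet{madry2013} and \citet{liu2020} go below the square-root iteration count by exploiting the graph, and \citet{chen2022} solve minimum-cost flow in almost-linear time. Multimarginal transport is not a flow problem; see \citet{augustino2026} for a recent comparison of first-order and interior-point methods for it.

\paragraph{Tools.}
We use a regularized form of the $\ell_1$ Lewis weights \citep{lewis1978,cohen2015}; regularized Lewis weights appear in \citet{brand2021}. Freezing the coordinates that have drifted too far is borrowed from discrepancy theory \citep{lovett2015}. The restart uses leverage-score sampling \citep{spielman2011}. The facts we need about these tools are proved below.

\section{Analysis}
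\label{sec:analysis}

This section proves Theorems~\ref{thm:low} and~\ref{thm:high}. Throughout, $N$ is a sufficiently large integer, and
\begin{equation}
\label{eq:parameters}
\tau=\frac1N,\qquad\omega=\frac{100}N,\qquad H=\frac N{10^4},\qquad k=\Big\lfloor\frac N{10^6}\Big\rfloor .
\end{equation}
Thus $H\omega=0.01$ and $k\le H/100$.

\subsection{Preliminary facts and additional notation}

The first lemma assigns a weight to each coordinate. The weight bounds the correction needed to make a spike on that coordinate orthogonal to a given subspace. The proof is in Appendix~\ref{app:weights}.

\begin{lemma}
\label{lem:weights}
To every subspace $\V\subseteq\real^I$ one can assign \emph{weights} $\bm w\in\real^I$ and \emph{corrections} $\bm\xi^j\in\real^I$, $j\in I$, with the following properties.
\begin{itemize}
\item[(a)] $w_i\ge\tau$ for all $i$, and $w(I)=\dim\V+\tau|I|$.
\item[(b)] $\bm e_j-\bm\xi^j\perp\V$, $\ \|\bm\xi^j\|_\infty\le w_j$, and $\sum_iw_i(\xi^j_i)^2\le w_j^2$.
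\item[(c)] Let $I'\subseteq I$, and let $\V'\subseteq\real^{I'}$ be spanned by the restriction of $\V$ to $I'$ and $r$ more vectors. Its weights satisfy $\bm w'\ge\bm w$ on $I'$, and $w'(I')-w(I')\le r+w(I\setminus I')$.
\item[(d)] Let $\bm\rho\in\real^I$ be positive and let $\alpha>0$. Suppose that $\sum_{i:\rho_i\ge\alpha}\rho_iv_i^2/w_i\ge\alpha\sum_iv_i^2/w_i$ for all $\bm v\in\V$. Then the $i$-th weight of $\bm\rho\odot\V$ is at most $2\rho_iw_i/\alpha+\tau$.
\end{itemize}
\end{lemma}

The second lemma is used for restarting. It moves most of the weight onto a few coordinates, without changing any inner product with $\V$. The proof is in Appendix~\ref{app:thinning}.

\begin{lemma}
\label{lem:thinning}
Let $U\subseteq I\subseteq[n]$, and let $\V\subseteq\real^I$ have weights $\bm w$. There exist $S\subseteq U$ and $\bm\rho\in\real^I$ such that, for a universal constant $C_1$:
\begin{itemize}
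\item[(a)] $\bm\rho-\one\perp\V$ and $|S|\le C_1w(U)\log n$;
\item[(b)] $1/800\le\rho_i\le2N$ for all $i\in I$, and $\rho_i\le2$ for $i\notin S$;
\item[(c)] for $i\in U\setminus S$, the $i$-th weight of $\bm\rho\odot\V$ is at most $w_i/30+\tau$.
\end{itemize}
\end{lemma}

\subsection{One phase of the adversary}
\label{sec:phase}

A \emph{phase} consists of $k$ rounds, which in this subsection are numbered $1,\dots,k$. At the start of the phase, $\bm s$ equals a vector $\bm\sigma$ that is positive on a set $I$ and zero elsewhere. Let $\V_0\subseteq\real^I$ be spanned by the vectors $\bm\sigma\odot\bm x$, over all traces $(\bm x,\bm y)$ from earlier phases. Let $\bm w^0$ be its weights.

The adversary keeps track of the accumulated correction $\bm\zeta_t\in\real^I$, starting from $\bm\zeta_0=\bm 0$. The \emph{live} coordinates in round $t$ are
\[
I_t\coloneqq\big\{i\in I:\ |\zeta_{r,i}|\le1/4\ \text{ for all }0\le r\le t-2\big\}.
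\]
The delay in this definition ensures that $I_{t+1}$ is known before round $t$ begins. Line~\ref{line:delta} of Algorithm~\ref{alg:round} is implemented as follows.
\begin{itemize}
\item[1)] Let $\V_t\subseteq\real^{I_t}$ be spanned by the restrictions to $I_t$ of $\V_{t-1}$ and of the four vectors
\[
\bm\sigma\odot\bm x_{t-1},\qquad\bm\sigma\odot\bm f_1,\qquad\bm\sigma\odot\bm f_2,\qquad\bm w^0\odot\bm\zeta_{t-1},
\]
where $\bm x_0=\bm 0$. Let $\bm w^t$ be its weights.
\item[2)] Select two \emph{admissible} indices $j_t\ne j'_t$. An index $j$ is admissible if $j\in I_t$, $w^t_j\le\omega$, and $j$ was not selected earlier in the phase.
\item[3)] Let $\bm\xi_t$ and $\bm\xi'_t$ be their corrections with respect to $\V_t$, and set
\[
\bm\delta_t=H\bm\sigma\odot(\bm e_{j_t}-\bm\xi_t),\qquad
\bm\delta'_t=H\bm\sigma\odot(\bm e_{j'_t}-\bm\xi'_t).
\]
\end{itemize}
By Lemma~\ref{lem:weights}(b), these vectors are nonzero and have the required orthogonality. If Lemma~\ref{lem:gate} exchanges them, we exchange the indices and corrections as well. We then set $\bm\zeta_t=\bm\zeta_{t-1}+2\theta_tH\bm\xi'_t$.

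Let $\bm s_t$ be the value of $\bm s$ after round $t$, and put $J=\{j_1,\dots,j_k\}$ and $J'=\{j'_1,\dots,j'_k\}$. The following lemma, proved in Section~\ref{sec:proof-phase}, holds however the admissible indices are selected.

\begin{lemma}
\label{lem:phase}
After $t\ge0$ rounds of a phase,
\begin{equation}
\label{eq:frozen}
w^0(I\setminus I_{t+2})\le t,\qquad\text{and hence}\qquad|I\setminus I_{t+2}|\le tN .
\end{equation}
Once all $k$ rounds are completed, the following hold.
\begin{itemize}
\item[(a)] $0.7\bm\sigma\le\bm s_k\le3H\bm\sigma$ on $I$, and $\bm s_k\le1.3\bm\sigma$ on $I\setminus J'$.
\item[(b)] Every $\bm x\ge\bm 0$ on $I\setminus J$ extends to a vector $\bm x\ge\bm 0$ on $I$ that is orthogonal to $\bm g_1,\dots,\bm g_k$. If $\bm x$ vanishes on $J'$, then $\sigma_jx_j\le\frac3H\sum_{i\in I\setminus J}\sigma_ix_i$ for all $j\in J$.
\item[(c)] There is $\bm\psi=\sum_{t=1}^k\lambda_t\bm g_t$, with $\lambda_t\ge0$ and $\sum_t\lambda_t\le1$, such that $\bm\psi=-\bm s_k$ on $J$ and $\bm 0\le\bm\psi\le\bm s_k/10$ on $I\setminus J$.
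\end{itemize}
\end{lemma}

Note also that $\bm s_t$ is supported on $I$, and by \eqref{eq:g} so is $\bm g_t$.

\subsection{Proof of Theorem~\ref{thm:low}}

Take $N=\lfloor\min\{\sqrt{n/3},\,10^{-8}/\varepsilon\}\rfloor$ and run a single phase, so that $T=k$. It suffices to verify the hypothesis of Lemma~\ref{lem:reduction}.

\subsubsection{Step 1: the base matrix}

Reserve one row $\star$ and $N$ disjoint blocks of $N$ other rows. All remaining rows are zero. Let $\bm\mu_u$ be the uniform distribution on block $u\in[N]$, and let $\bm\mu=\frac1N\sum_u\bm\mu_u$. Index $2N^2$ of the columns by $I=[N]\times[N]\times\{1,2\}$, and say that column $(u,v,\iota)$ \emph{meets} the labels $u$ and $v$. This column of $\bm A_0$ is
\[
\tfrac14(\bm e_\star+\bm\mu+\bm\mu_u+\bm\mu_v).
\]
The other columns, of which there are at least $N$, are \emph{slack columns}. Each equals some $\bm\mu_u$, and every $\bm\mu_u$ occurs. Finally, let
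\[
\bm b=\tfrac\kappa4\bm e_\star+\big(1-\tfrac\kappa4\big)\bm\mu,\qquad\kappa=10^{-6},
\]
and start with $\bm s=\bm o=\bm\sigma$ equal to the indicator vector of $I$.

\subsubsection{Step 2: selecting the spikes along a path}

We construct distinct labels $u_1,\dots,u_{k+1}$ and select $(u_t,u_{t+1},1)$ and $(u_t,u_{t+1},2)$ in round $t$. We must show that these columns can be made admissible.

Let $\widetilde{\bm w}^t$ be the weights of the restriction of $\V_{t-1}$ to $I_t$. Call a column $i\in I$ \emph{bad at time $t$} if $i\notin I_t$ or $\widetilde w^t_i>\omega/2$. Since $\V_0=\{\bm 0\}$, Lemma~\ref{lem:weights}(a) gives $\widetilde w^t(I_t)\le4k+2N\le2.1N$. By \eqref{eq:frozen}, the number of bad columns is therefore at most $0.042N^2+kN\le N^2/20$. Call a label $u$ \emph{good at time $t$} if at most $N/4$ of the columns $(u,\cdot,\cdot)$ are bad. At most $N/5$ labels fail to be good.

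We maintain that $u_t$ is good at time $t$. At time $1$ every label is good. In round $t$, Lemma~\ref{lem:weights}(c) shows that $\bm w^t-\widetilde{\bm w}^t$ is nonnegative with sum at most $4$. So at most $8/\omega=0.08N$ columns that are not bad have $w^t_i>\omega$. Moreover, $\V_t$ and $I_{t+1}$ do not depend on the selection in round $t$, so we already know which labels will be good at time $t+1$. Since
\[
N/4+0.08N+N/5+k<N,
\]
there is an unused label $u_{t+1}$ that is good at time $t+1$ and makes both columns admissible.

Corrections contribute at most $H\omega=0.01$ to each entry of $\bm\delta_t$ and $\bm\delta'_t$. The spikes in $\bm h_t$ come from rounds $t-1$ and $t$, so they lie on distinct columns that meet $u_t$. Hence, for $t\le k+1$, the vector $\bm h_t$ is supported on $I$ and
\begin{equation}
\label{eq:h-bound}
|h_{t,i}|\le\begin{cases}2+H&\text{if column $i$ meets }u_t,\\2&\text{otherwise.}\end{cases}
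\end{equation}

\subsubsection{Step 3: choosing the vectors $\bm a_t$}

Consider the vectors supported on block $u_t$, with entries in $[-1,1]$, that are orthogonal to $\one,\bm y_1,\dots,\bm y_{t-1}$. They form a nonempty polytope; let $\bm d_t$ be a vertex. At least $N-t$ of its entries equal $\pm1$, so $\|\bm d_t\|_2^2\ge N/2$. Set
\[
\bm a_t=\frac{\bm d_t}{16N\|\bm d_t\|_2^2},\qquad\text{so that}\qquad\|\bm a_t\|_\infty\le\frac1{8N^2}.
\]
The terms $\bm a_t\bm h_t^\top$ occupy different blocks of rows. In block $u$, the entries of a column $i\in I$ of $\bm A_0$ are at least $1/(4N^2)$, and at least $1/(4N^2)+1/(4N)$ if $i$ meets $u$. By \eqref{eq:h-bound}, $\Aop$ and $\Acl$ are nonnegative. Their columns sum to one because $\bm a_t\perp\one$.

\subsubsection{Step 4: comparing the two optimal values}

\emph{The open instance.} Apply Lemma~\ref{lem:phase}(b) to the vector that equals $0$ on $J'$ and $1$ on $I\setminus(J\cup J')$. The extension $\bm x$ has $x(I)\ge N^2$, and $x_j\le6\cdot10^4N$ for $j\in J$. Let $m_u$ be the total mass of the columns that meet $u$, counting the columns $(u,u,\iota)$ twice. At most two of these columns lie in $J$, so $m_u\le2\cdot10^5N$. Rescale $\bm x$ so that $x(I)=\kappa$. Then $m_u\le0.2/N$, and
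\[
\bm b-\bm A_0\bm x=\sum_{u\in[N]}\Big(\frac{1-\kappa/2}N-\frac{m_u}4\Big)\bm\mu_u
\]
is a nonnegative combination of slack columns. Adding these coefficients to $\bm x$ gives $\bm A_0\bm x=\bm b$, and comparing sums gives $\bm x\in\Delta_n$. By \eqref{eq:g}, $\bm h_t=\bm g_t-\bm g_{t-1}$ with $\bm g_0=\bm 0$, so $\bm x\perp\bm h_t$ for $t\le k$. Thus $\Aop\bm x=\bm b$ and $\OPT=0$.

\emph{The closed instance.} The vector $\bm y=\sum_{t\le k+1}\bm d_t$ has entries in $[-1,1]$ and vanishes in row $\star$. It is orthogonal to $\bm b$ and to every column of $\bm A_0$. Also $\sum_{t\le k+1}\bm h_t=\bm s_k$. By Lemma~\ref{lem:phase}(a), every $\bm x\in\Delta_n$ satisfies
\[
\langle\bm y,\Acl\bm x-\bm b\rangle=\frac{\langle\bm s_k,\bm x\rangle}{16N}\ge\frac{0.7\,x(I)}{16N}.
\]
Adding the contribution of row $\star$, we obtain
\[
\|\Acl\bm x-\bm b\|_1\ge\frac{0.7\,x(I)}{16N}+\frac{|x(I)-\kappa|}4\ge\frac{0.7\kappa}{16N}\ge4\varepsilon .
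\]
Lemma~\ref{lem:reduction} now gives $\Q(n,\varepsilon)\ge k$, which proves Theorem~\ref{thm:low}.

\subsection{Proof of Theorem~\ref{thm:high}}

Take $N=\lfloor\sqrt n\rfloor$, so that $\tau n\le2N$. For a small universal constant $c_1>0$, we run
\begin{equation}
\label{eq:L}
L=\Big\lfloor\min\Big\{\frac{\log(1/\varepsilon)}{40},\ \frac{c_1N}{\log n}\Big\}\Big\rfloor
\end{equation}
phases, so that $T=kL$. For large $n$ we have $L\ge1$, and $T$ has the order claimed in the theorem.

Let $\bm A_0=\frac1n\one\one^\top$ and $\bm b=\frac1n\one$, and start with $\bm s=\bm o=\one$. Set
\[
\bm a_t=\beta\bm d_t,\qquad\beta=3^{-L}n^{-2},
\]
where $\bm d_t$ is a unit vector orthogonal to $\one$ and to $\bm d_r,\bm y_r$ for all $r<t$. Such a vector exists because $2T+1<n$.

\subsubsection{Step 1: an invariant that allows a phase to run}

At the start of each phase we will have a set $U\subseteq I$ such that
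\begin{equation}
\label{eq:invariant}
|U|\ge N^2/2\qquad\text{and}\qquad w^0(U)\le3N .
\end{equation}
Initially this holds with $U=I=[n]$. The point is that $w^0(U)$ will stay of order $N$, although $\dim\V_0$ may grow far beyond $N$.

All spikes are selected from $U$. In round $t$ of the phase, Lemma~\ref{lem:weights}(c) and \eqref{eq:frozen} give
\[
w^t(U\cap I_t)\le w^0(U)+4k+w^0(I\setminus I_t)\le3N+5k\le4N .
\]
So at most $0.04N^2$ indices of $U\cap I_t$ have weight above $\omega$. At most $kN$ indices are not live, and at most $2k$ have been selected. Hence $U$ always contains two admissible indices.

\subsubsection{Step 2: restoring the invariant}

Suppose that a phase other than the last has just ended. Take $\bm\psi$ from Lemma~\ref{lem:phase}(c), and put
\[
\bm s'=\bm s_k+\bm\psi,\qquad I'=I\setminus J,\qquad U'=U\setminus(J\cup J').
\]
The support of $\bm s'$ is $I'$. On this set,
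\begin{equation}
\label{eq:sprime}
0.7\bm\sigma\le\bm s_k\le\bm s'\le4H\bm\sigma,\qquad\text{and}\qquad\bm s'\le1.5\bm\sigma\ \text{ off }J'.
\end{equation}
Let $\mathcal X\subseteq\real^{I'}$ be spanned by the restrictions of the vectors $\bm x$ from all traces so far. By Lemma~\ref{lem:weights}(c), the weights of $\bm\sigma\odot\mathcal X$ sum on $U'$ to at most $w^0(U')+k+w^0(J)\le4N$. Next apply Lemma~\ref{lem:weights}(d) with $\rho_i=s'_i/\sigma_i$ and $\alpha=1/2$. Each weight on $U'$ grows by a factor of at most $7$. Thus the weights of $\bm s'\odot\mathcal X$ sum on $U'$ to at most $28N$.

Now apply Lemma~\ref{lem:thinning} to the subspace $\bm s'\odot\mathcal X$ and the set $U'$, obtaining $S$ and a new vector $\bm\rho$. The next phase starts with
\[
I^{\mathsf{new}}=I',\qquad U^{\mathsf{new}}=U'\setminus S,\qquad
\bm s\leftarrow\bm\sigma^{\mathsf{new}}\coloneqq\bm\rho\odot\bm s',\qquad
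\bm o\leftarrow\bm o+\bm\sigma^{\mathsf{new}}-\bm s'.
\]
By Lemma~\ref{lem:thinning}(a), $\bm o$ is still orthogonal to the vectors $\bm x$ from all traces, so Lemma~\ref{lem:reduction} continues to apply. The restart adds exactly $\bm\psi$ to $\bm s-\bm o$.

By Lemma~\ref{lem:thinning}(c), the new initial weights sum on $U^{\mathsf{new}}$ to at most $28N/30+\tau n\le3N$. Each restart removes at most $2k+28C_1N\log n$ indices from $U$. If $c_1$ is small enough, then \eqref{eq:invariant} holds in all $L$ phases.

\subsubsection{Step 3: bounding the entries}

By \eqref{eq:sprime} and Lemma~\ref{lem:thinning}(b), a coordinate of $\bm\sigma$ grows by a factor of at most $3$ from one phase to the next. The only exception is the restart at which it leaves $U$, where the factor is at most $3N$. Hence, in phase $\ell$, the entries of $\bm\sigma$ are at most $3^{\ell-1}$ on $U$ and at most $3^{\ell-1}N$ everywhere.

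It follows that every $\bm\delta_t$ and $\bm\delta'_t$ has sup norm at most $3^{L-1}(H+0.01N)\le3^{L-1}N/10$. Every vector $\bm\sigma^{\mathsf{new}}-\bm s'$ has sup norm at most $3^{L-1}N$. Each $\bm h_t$ combines at most four vectors of the first type with at most one of the second type or $\one$, using coefficients in $[-1,1]$. So $\|\bm h_t\|_\infty\le3^LN$. Since the $\bm d_t$ are orthonormal, each entry of $\Aop-\bm A_0$ and $\Acl-\bm A_0$ has absolute value at most $\beta\sqrt n\,3^LN\le1/n$. As $\bm d_t\perp\one$, both matrices are valid instances.

\subsubsection{Step 4: comparing the two optimal values}

Let $I^{(\ell)}$, $J^{(\ell)}$ and $\bm\psi^{(\ell)}$ refer to phase $\ell$, and let $\bm s^{(\ell)}$ be the value of $\bm s$ after the last round of that phase.

\emph{The open instance.} Start with the all-one vector on $I^{(L)}\setminus J^{(L)}$, and apply Lemma~\ref{lem:phase}(b) to the phases $L,L-1,\dots,1$ in turn. The vectors $\bm g_t$ of phase $\ell$ are supported on $I^{(\ell)}$, so subsequent extensions preserve orthogonality to them. After normalizing, we obtain $\bm x\in\Delta_n$ orthogonal to all $\bm g_t$. The vector $\bm s-\bm o$ always lies in the span of the $\bm g_t$. By \eqref{eq:g}, so do $\bm h_1,\dots,\bm h_T$. Thus $\Aop\bm x=\bm A_0\bm x=\bm b$ and $\OPT=0$.

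\emph{The closed instance.} The vector $\bm s^{(L)}$ vanishes on the sets $J^{(\ell)}$ with $\ell<L$, so we first make it strictly positive. Let $\gamma_\ell=2000^{\ell-L}$, and define
\[
\bm p^{(L)}=\bm s^{(L)},\qquad\bm p^{(\ell)}=\bm p^{(\ell+1)}-\gamma_\ell\bm\psi^{(\ell)}\quad(\ell<L).
\]
Then $\bm p^{(\ell)}$ is supported on $I^{(\ell)}$. We claim that $\bm p^{(\ell)}\ge\gamma_\ell\bm s^{(\ell)}$, and argue by downward induction. On $J^{(\ell)}$ this is an equality, by Lemma~\ref{lem:phase}(c). On $I^{(\ell+1)}$ we have $\bm s^{(\ell+1)}\ge\frac{0.7}{800}\bm s^{(\ell)}$, by Lemma~\ref{lem:phase}(a), Lemma~\ref{lem:thinning}(b) and \eqref{eq:sprime}. Therefore, on that set,
\[
\bm p^{(\ell)}\ge\Big(\frac{2000\cdot0.7}{800}-\frac1{10}\Big)\gamma_\ell\bm s^{(\ell)}\ge\gamma_\ell\bm s^{(\ell)}.
\]
This proves the claim, and in particular $\bm p^{(1)}\ge2000^{-L}\one$.

A round adds $\bm h_t$ to $\bm s-\bm o$, and a restart adds $\bm\psi$. By induction, in phase $\ell$ the vectors $\bm g_t$ and $\bm\psi^{(\ell)}$ are combinations of the $\bm h_t$ with coefficients in $[0,2^{\ell-1}]$. Since $\bm s^{(L)}=\bm g_T+\bm h_{T+1}$ and $\sum_{\ell<L}\gamma_\ell\le1$, we can write $\bm p^{(1)}=\sum_{t\le T+1}\alpha_t\bm h_t$ with $|\alpha_t|\le2^L$.

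Let $\bm y=\sum_t\alpha_t\bm d_t$, so that $\|\bm y\|_\infty\le2^L\sqrt n$. Every $\bm x\in\Delta_n$ satisfies $\bm A_0\bm x=\bm b$, and hence
\[
\|\Acl\bm x-\bm b\|_1\ge\frac{\langle\bm y,\Acl\bm x-\bm b\rangle}{2^L\sqrt n}
=\frac{\beta\langle\bm p^{(1)},\bm x\rangle}{2^L\sqrt n}
\ge12000^{-L}n^{-5/2}\ge4\varepsilon .
\]
The last step uses $12000^{-L}\ge\varepsilon^{1/4}$, which follows from \eqref{eq:L}, and $n^{-5/2}\ge4n^{-3}\ge4\varepsilon^{3/4}$. Lemma~\ref{lem:reduction} now gives $\Q(n,\varepsilon)\ge kL$, which proves Theorem~\ref{thm:high}.

\subsection{Proof of Lemma~\ref{lem:phase}}
\label{sec:proof-phase}

\subsubsection{Step 1: controlling the accumulated correction}

Round $t$ changes each coordinate of $\bm\zeta$ by at most $2H\omega=0.02$, and it changes only coordinates in $I_t$. After $|\zeta_{t,i}|$ first exceeds $1/4$, coordinate $i$ changes at most once more. Therefore
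\begin{equation}
\label{eq:zeta}
\|\bm\zeta_t\|_\infty\le0.3,\qquad\text{and}\qquad|\zeta_{t,i}|\ge1/5\ \text{ for }i\in I\setminus I_{t+2}.
\end{equation}

Consider $E_t=\sum_iw^0_i\zeta_{t,i}^2$. The vector $\bm e_{j'_t}-\bm\xi'_t$ is supported on $I_t$ and is orthogonal to $\bm w^0\odot\bm\zeta_{t-1}$. Also $\bm w^0\le\bm w^t$ on $I_t$, by Lemma~\ref{lem:weights}(c). Together with Lemma~\ref{lem:weights}(b), this gives
\[
\big|\langle\bm w^0\odot\bm\zeta_{t-1},\bm\xi'_t\rangle\big|=w^0_{j'_t}|\zeta_{t-1,j'_t}|\le0.3\,\omega
\qquad\text{and}\qquad
\sum_iw^0_i(\xi'_{t,i})^2\le\omega^2 .
\]
Consequently
\[
E_t-E_{t-1}\le1.2H\omega+4H^2\omega^2\le1/25 .
\]
By \eqref{eq:zeta}, $w^0(I\setminus I_{t+2})\le25E_t\le t$. Since all weights are at least $1/N$, this proves \eqref{eq:frozen}. Part~(a) follows from \eqref{eq:zeta} and the identity
\begin{equation}
\label{eq:s}
\bm s_t=\bm\sigma\odot\Big(\one+2H\sum_{r\le t}\theta_r\bm e_{j'_r}-\bm\zeta_t\Big).
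\end{equation}

\subsubsection{Step 2: solving for the coordinates in $J$}

By \eqref{eq:g}, we can write
\[
\bm g_t=\bm\pi_t-H\sigma_{j_t}\bm e_{j_t},\qquad
\bm\pi_t\coloneqq\tfrac12(\bm s_{t-1}+\bm s_t)+H\bm\sigma\odot\bm\xi_t .
\]
From \eqref{eq:zeta}, \eqref{eq:s} and $H\|\bm\xi_t\|_\infty\le0.01$, we get $\bm 0\le\bm\pi_t\le2\bm s_k$ on $I$, and $\bm\pi_t\le2\bm\sigma$ off $J'$. Define the $k\times k$ matrix $\bm P$ by $P_{t,r}=\pi_{t,j_r}/(H\sigma_{j_r})$. Its entries lie in $[0,2/H]$, so its row and column sums are at most $1/50$. Thus $(\bm I-\bm P)^{-1}=\sum_{m\ge0}\bm P^m$ is nonnegative, with row and column sums at most $50/49$.

For part~(b), put $\widehat x_r=\sigma_{j_r}x_{j_r}$. The equations $\langle\bm g_t,\bm x\rangle=0$ read
\[
\big[(\bm I-\bm P)\widehat{\bm x}\big]_t=\frac1H\sum_{i\in I\setminus J}\pi_{t,i}x_i .
\]
The right-hand side is nonnegative, and so is the solution. If $\bm x$ vanishes on $J'$, the right-hand side is at most $\frac2H\sum_{i\in I\setminus J}\sigma_ix_i$, which gives the stated bound.

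For part~(c), the requirement $\bm\psi=-\bm s_k$ on $J$ reads
\[
\big[(\bm I-\bm P^\top)\bm\lambda\big]_r=\frac{s_{k,j_r}}{H\sigma_{j_r}}\in[0,2/H].
\]
The solution satisfies $\bm\lambda\ge\bm 0$ and $\sum_t\lambda_t\le1/49$. Off $J$ we have $\bm\psi=\sum_t\lambda_t\bm\pi_t$, which lies between $\bm 0$ and $2\bm s_k/49$. This completes the proof.

\section{Discussion}
\label{sec:discussion}

We have determined, up to a logarithmic factor, how many products and linear solves a deterministic method needs for \eqref{eq:problem}. At high accuracy the answer is exact up to a constant. No choice of barrier, weights, step sizes or acceleration computed from these queries can remove the factor $\sqrt n$, or improve the exponent of $1/\varepsilon$ in high dimension. In particular, a deterministic method that solves optimal transport in polynomially fewer such iterations must use properties of the marginal map that general stochastic matrices lack.

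The main question left open is the randomized complexity. Random products can locate the large entries that our adversary hides, so a randomized lower bound would need a different family of instances. It is also possible that randomization goes below $\sqrt n$ in this model. A related question is whether our bounds survive when the oracle also returns leverage scores. Finally, a logarithmic gap remains for $\varepsilon>n^{-4}$ and for $\varepsilon<e^{-\sqrt n/\log n}$.

\appendix

\section{Proof of Lemma~\ref{lem:weights}}
\label{app:weights}

For a positive vector $\bm w\in\real^I$, define
\[
q_i(\bm w)\coloneqq\max\Big\{v_i^2:\ \bm v\in\V,\ \sum\nolimits_lv_l^2/w_l\le1\Big\}.
\]
This function is nondecreasing in $\bm w$ and homogeneous of degree one. Let $\bm u_i^\top$, $i\in I$, be the rows of a matrix whose columns form a basis of $\V$, and put $\bm G=\sum_i\bm u_i\bm u_i^\top/w_i$. Then $q_i=\bm u_i^\top\bm G^{-1}\bm u_i$ and $\sum_iq_i/w_i=\dim\V$. If $\V=\{\bm 0\}$, read $q_i$, $\log\det\bm G$ and the corrections below as zero.

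\paragraph{Definition of the weights.}
The function $\log\det\bm G+\sum_i(w_i-\tau\log w_i)$ tends to infinity at the boundary of the positive orthant and at infinity, because $\log\det\bm G\ge\mathrm{const}-\dim\V\cdot\log\max_iw_i$. So it has a minimizer, at which
\begin{equation}
\label{eq:fixed-point}
q_i(\bm w)=w_i(w_i-\tau)\qquad\text{for all }i\in I.
\end{equation}
Call a positive vector a \emph{subsolution} if it satisfies \eqref{eq:fixed-point} with ``$\ge$'', and a \emph{supersolution} if it does so with ``$\le$''.

Every subsolution $\bm w$ is at most every supersolution $\overline{\bm w}$. Otherwise, let $\lambda=\max_lw_l/\overline w_l>1$ be attained at $i$. Then
\[
w_i(w_i-\tau)\le q_i(\bm w)\le\lambda q_i(\overline{\bm w})\le w_i(\overline w_i-\tau)<w_i(w_i-\tau),
\]
a contradiction. In particular, \eqref{eq:fixed-point} has a unique positive solution, which we take as the weights. Part~(a) follows by dividing \eqref{eq:fixed-point} by $w_i$ and summing.

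\paragraph{Part (b).}
Define $\xi^j_i=\bm u_i^\top\bm G^{-1}\bm u_j/w_i$. Then $\sum_i\xi^j_i\bm u_i=\bm u_j$, which says that $\bm e_j-\bm\xi^j\perp\V$. Since $q_i\le w_i^2$, the Cauchy--Schwarz inequality gives $|\xi^j_i|\le\sqrt{q_iq_j}/w_i\le w_j$. Moreover,
\begin{equation}
\label{eq:xi-sums}
\sum_iw_i(\xi^j_i)^2=q_j\le w_j^2
\qquad\text{and}\qquad
\sum_j\frac{(\xi^j_i)^2}{w_j}=\frac{q_i}{w_i^2}\le1 .
\end{equation}

\paragraph{Part (c).}
Restricting $\bm v\in\V$ to $I'$ gives an element of $\V'$ and does not increase $\sum_lv_l^2/w_l$. Hence the restriction of $\bm w$ is a subsolution for $\V'$, and $\bm w'\ge\bm w$ on $I'$. By part~(a), $w'(I')\le\dim\V+r+\tau|I|=w(I)+r$.

\paragraph{Part (d).}
Let $\overline w_i=2\rho_iw_i/\alpha+\tau$. If $\rho_i\ge\alpha$, then $\overline w_i\le3\rho_iw_i/\alpha$. For $\bm v\in\V$, the hypothesis therefore gives
\[
\sum_i\frac{(\rho_iv_i)^2}{\overline w_i}\ge\frac\alpha3\sum_{i:\rho_i\ge\alpha}\frac{\rho_iv_i^2}{w_i}\ge\frac{\alpha^2}3\sum_i\frac{v_i^2}{w_i}.
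\]
So the quantity $q_i(\overline{\bm w})$ for the subspace $\bm\rho\odot\V$ is at most $3\rho_i^2w_i^2/\alpha^2\le\overline w_i(\overline w_i-\tau)$. Thus $\overline{\bm w}$ is a supersolution for that subspace, and it bounds the weights.

\section{Proof of Lemma~\ref{lem:thinning}}
\label{app:thinning}

We use the matrix Bernstein inequality \citep{tropp2012}. Let $\bm Z_i$ be independent, centered, symmetric $d\times d$ random matrices with $\|\bm Z_i\|\le B$ and $\|\sum_i\mathbb E\bm Z_i^2\|\le B$. Then
\begin{equation}
\label{eq:bernstein}
\mathbb P\Big\{\Big\|\sum\nolimits_i\bm Z_i\Big\|\ge s\Big\}\le2d\,e^{-s^2/(3B)}\qquad\text{for }0<s\le1 .
\end{equation}

Let $\eta=1/400$ and $\Lambda=\frac{C_1}2\log n$. Put $p_i=\min\{1,\Lambda w_i\}$ for $i\in U$, and $p_i=1$ for $i\in I\setminus U$. Independently, let $\nu_i=1/p_i$ with probability $p_i$, and $\nu_i=0$ otherwise. Then $\nu_i-1$ is centered, and both $|\nu_i-1|$ and $\mathbb E(\nu_i-1)^2$ are at most $1/(\Lambda w_i)$. Define
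\[
S=\{i\in U:\nu_i>0\},\qquad\bm\chi=\sum_j(\nu_j-1)\bm\xi^j .
\]
We claim that, for large $C_1$, the following three events hold together with positive probability.
\begin{itemize}
\item[(i)] $|S|\le2\Lambda w(U)$. By Markov's inequality, this has probability at least $1/2$.
\item[(ii)] $\|\bm\chi\|_\infty\le\eta/2$. By $|\xi^j_i|\le w_j$ and \eqref{eq:xi-sums}, inequality \eqref{eq:bernstein} applies to each coordinate with $d=1$ and $B=1/\Lambda$. A union bound shows that this event fails with probability at most $1/n$.
\item[(iii)] $\sum_i\nu_iv_i^2/w_i\ge\frac12\sum_iv_i^2/w_i$ for all $\bm v\in\V$. In the notation of Appendix~\ref{app:weights}, the positive semidefinite matrices $\bm Y_i=\bm G^{-1/2}\bm u_i\bm u_i^\top\bm G^{-1/2}/w_i$ sum to the identity and satisfy $\|\bm Y_i\|\le w_i$. So \eqref{eq:bernstein} applies to $\bm Z_i=(\nu_i-1)\bm Y_i$ with $B=1/\Lambda$, and this event fails with probability at most $1/n$.
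\end{itemize}
Fix an outcome in all three events, and set $\bm\rho=\eta\one+(1-\eta)(\bm\nu-\bm\chi)$. Then
\[
\bm\rho-\one=(1-\eta)\sum_j(\nu_j-1)(\bm e_j-\bm\xi^j)\perp\V,
\]
which together with (i) proves part~(a). By (ii),
\[
\eta/2+\nu_i/2\le\rho_i\le3\eta/2+\nu_i .
\]
Since $\nu_i\le N$ always and $\nu_i\le1$ off $S$, part~(b) follows. Finally, every $i$ with $\nu_i>0$ has $\rho_i\ge\nu_i/2\ge1/2$. By (iii), Lemma~\ref{lem:weights}(d) applies with $\alpha=1/4$. For $i\in U\setminus S$, the new weight is therefore at most $8\rho_iw_i+\tau\le12\eta w_i+\tau\le w_i/30+\tau$. This proves part~(c).

\end{document}
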